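# TESTING TIME HOMOGENEITY WHEN VOLATILITY REACTS TO PAST RETURNS

Claude

*Autonomous unpublished manuscript*

Local volatility estimates average over an interval that has passed a test of time homogeneity. We ask how inhomogeneous such an interval can be when the volatility is allowed to depend on past returns. This feedback moves the detection boundary. For one change point among $n$ returns, the boundary for the Kullback–Leibler energy is $8\log\log n+4\log\log\log n+O(1)$, four times what suffices for a nonrandom change. For regimes of length at least $n/k$, it rises from $k^{1/2}$ to $\min(k^{2/3},n^{1/2})$. For Lipschitz volatility, the separation rate deteriorates from the classical $n^{-2/5}$ to $n^{-3/8}$, and Hölder smoothness below $1/2$ is of no use at all. The lower bounds rest on volatility processes that cancel the evidence of their own variation. The last three rates are attained with the help of a power transformation with an imaginary exponent.

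**1. Introduction.** This paper determines how much the volatility of a return series can vary without being noticed by any test of homogeneity.

Mercurio and Spokoiny (2004) estimate the current volatility by averaging over the longest recent interval on which homogeneity is not rejected. In their model the volatility may be any function of the preceding returns. Their change points are stopping times, and each new level may depend on the data seen so far. They point out that their bound on the sensitivity to a change tolerates such a random level. This leads to a question: *is a volatility that reacts to the returns harder to detect than one fixed in advance?*

One might expect that it is not, since the innovations after any stopping time are fresh and martingales concentrate almost as well as independent sums. We show that it is. Inhomogeneity is measured by the energy $\mathcal E$, twice the Kullback–Leibler distance of the realized volatility path from the constants. The smallest detectable energies are as follows.

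| Alternative | Nonrandom volatility | Predictable volatility |
|---|---|---|
| One change point | at most $(2+o(1))\log\log n$ | $8\log\log n+4\log\log\log n+O(1)$ |
| Regimes of length $\ge n/k$ | $k^{1/2}$ | $\min(k^{2/3},n^{1/2})$ |
| Hölder exponent $s\le1$, $s\ne1/2$ | $\min(n^{1/(4s+1)},n^{1/2})$ | $\min(n^{1/(4s)},n^{1/2})$ |

The middle column is classical. For a change in a Gaussian mean, Gao, Han and Zhang (2020) found the order $\log\log n$, and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) the sharp constant $2$. The other two entries are the rates of Ingster (1993). For volatility, Brutsche and Riepl (2026) construct sharp adaptive tests for the constancy of a volatility function, and Bibinger, Jirak and Vetter (2017) detect jumps against a smooth background. Bull (2017) admits semimartingale alternatives and uses a supremum-type distance. To our knowledge, none of the boundaries in the last column has appeared before.

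Change dates that depend on the data are familiar in sequential detection with known distributions; see Ritov (1990) and Moustakides (2008). Milbradt (2022) shows that the usual retrospective asymptotics survive for such dates in the middle of the sample. Our least favorable single change occurs near the beginning.

Two of our lower bounds keep the conditional mean of a hidden signal close to zero. This idea underlies the constructions of Rásonyi, Schachermayer and Warnung (2009) and Prokaj, Rásonyi and Schachermayer (2011), who hide the drift of a Brownian motion. Here the regularity of the paths rules out exact cancellation, and the new rates measure how close to it one can come.

Section 2 states the problem and Section 3 treats one change point. Section 4 introduces a test, which Section 5 applies to many change points and to smooth volatility. Section 6 concludes, and Section 7 contains the proofs.

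**2. Homogeneity and its violation.** We observe

$$R_t=\sigma_t\xi_t,\qquad t\in I=\{1,\dots,n\},$$

where the $\xi_t$ are independent standard Gaussian variables. The volatility is *predictable*: $\sigma_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(R_1,\dots,R_{t-1})$. Throughout, $B^{-1}\le\sigma_t^2\le B$ for a fixed $B>1$. Put $f_t=\log\sigma_t^2$ and, for an interval $J\subseteq I$,

$$\tilde\theta_J=\frac1{|J|}\sum_{t\in J}R_t^2,\qquad \Delta_J=\max_Jf-\min_Jf .$$

2.1. *The energy.* The departure from homogeneity is

$$\mathcal E=2\min_{v>0}\sum_{t\in I}\mathrm{KL}\big(\mathcal N(0,\sigma_t^2),\mathcal N(0,v)\big)=n\log\Big(\frac1n\sum_{t\in I}\sigma_t^2\Big)-\sum_{t\in I}f_t .$$

Let $\bar f$ be the mean of $f$ over $I$. Since $f$ is bounded,

$$\mathcal E\asymp S:=\sum_{t\in I}(f_t-\bar f)^2,\tag{2.1}$$

with constants depending only on $B$.

2.2. *Detection boundaries.* For predictable volatility the energy is random. The error of the second kind is therefore the probability of accepting an interval whose realized energy is large. For a class $\Theta$ of volatility processes, define

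$$\mathcal R_n(\Theta,r)=\inf_\varphi\Big\{\sup_{\sigma\ \mathrm{constant}}\mathbf P(\varphi=1)+\sup_{\sigma\in\Theta}\mathbf P(\varphi=0,\ \mathcal E\ge r)\Big\},$$

where $\varphi$ runs over all tests. This risk is nonincreasing in $r$, and a test that ignores the data has risk at most $1$. We call $r_n^*$ a *detection boundary* if $\mathcal R_n(\Theta,r_n)\to0$ whenever $r_n/r_n^*\to\infty$, and $\mathcal R_n(\Theta,r_n)\to1$ whenever $r_n/r_n^*\to0$.

**3. One change point.** Let $\mathcal C_1$ consist of the processes with $\sigma_t=\sigma$ for $t\le T$ and $\sigma_t=\sigma'$ for $t>T$. Here $\sigma$ is a constant, $T\in\{1,\dots,n-1\}$ is a stopping time, and $\sigma'$ is $\mathcal F_T$-measurable. The likelihood ratio statistic for a split at $k$ is

$$\mathcal L_k=n\log\tilde\theta_I-k\log\tilde\theta_{[1,k]}-(n-k)\log\tilde\theta_{(k,n]} .$$

Write $L=\log\log n$ and $c_n=2L+\log L$.

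THEOREM 3.1. *Let $x_n\to\infty$ with $x_n\le\log L$.*

(i) *$\mathcal R_n(\mathcal C_1,4c_n+x_n)\to0$. This is achieved by rejecting when $\max_k\mathcal L_k>c_n+x_n/10$.*

(ii) *$\mathcal R_n(\mathcal C_1,4c_n-x_n)\to1$.*

(iii) *On the subclass in which at least one of $T$ and $\sigma'$ is nonrandom, the risk of the same test tends to $0$ already at energy $(2+\varepsilon)L$, for every $\varepsilon>0$.*

So neither a data-dependent date nor a data-dependent level raises the leading constant above $2$, but together they raise it to $8$.

REMARK 3.1. The mechanism is a reflection. By the law of the iterated logarithm, the running variance sometimes exceeds its true value by about $\sqrt{2L}$ standard errors. At such a moment the variance jumps up by twice this amount. Relative to the new level, the past now looks like an undershoot of $\sqrt{2L}$ standard errors, which is equally unremarkable.

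**4. An imaginary power transformation.** Fix an integer $h\le n$ and let $J_1,\dots,J_N$, $N=\lfloor n/h\rfloor$, be consecutive blocks of length $h$. With $K=\max(5,2\log B)$ and $\omega=\sqrt h/K$, define

$$Z=\sum_{j=1}^N\tilde\theta_{J_j}^{\,i\omega},\qquad \chi=\mathbf E\Big(\frac{\xi_1^2+\dots+\xi_h^2}{h}\Big)^{i\omega}.$$

Rescaling the returns only rotates $Z$, whereas inhomogeneity spreads the phases of its terms and shortens it. For $\lambda\ge1$, the test $\varphi_{h,\lambda}$ rejects homogeneity if

$$|Z|<|\chi|N-\lambda\sqrt N .$$

Empirical characteristic functions are a familiar tool for mixtures; see, for example, Jin and Cai (2007). Their advantage here is that each term is a Lipschitz function of $\log\tilde\theta_J$, which limits what feedback within a block can do.

THEOREM 4.1. *The test $\varphi_{h,\lambda}$ has level at most $\lambda^{-2}$. There is a constant $C=C(B)$ such that, for every predictable volatility,*

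$$\mathbf P\Big(\varphi_{h,\lambda}=0,\ \ \Delta_I\le\frac K{\sqrt h},\ \ S>C\Big(\lambda\sqrt N+\sqrt h\sum_{j}\Delta_{J_j}\Big)\Big)\le\lambda^{-2}.$$

REMARK 4.1. For $h=1$, the condition on $\Delta_I$ always holds and every $\Delta_{J_j}$ vanishes. Hence an energy much larger than $\sqrt n$ is detectable for *every* predictable volatility.

REMARK 4.2. For nonrandom volatility, the variation within blocks enters quadratically, through $h\sum_j\Delta_{J_j}^2$. In Theorem 4.1 it enters linearly. The next section shows that this loss is unavoidable.

**5. Many change points and smooth volatility.** Let $\mathcal C(m)$ consist of the predictable processes whose paths are piecewise constant, with every regime, including the first and the last, lasting at least $m$ days. This is the change point model of Mercurio and Spokoiny (2004) with a minimal spacing.

THEOREM 5.1. *Let $k=n/m\to\infty$. Then $\min(k^{2/3},n^{1/2})$ is a detection boundary for $\mathcal C(m)$.*

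For $0<s\le1$ and $V>0$, let $\mathcal H(s,V)$ consist of the predictable processes all of whose paths satisfy

$$|f_t-f_j|\le V(|t-j|/n)^s,\qquad t,j\in I .$$

THEOREM 5.2. *A detection boundary for $\mathcal H(s,V)$ is $n^{1/(4s)}$ if $1/2<s\le1$, and $n^{1/2}$ if $0<s<1/2$.*

For comparison we record Ingster's rates in the present model.

PROPOSITION 5.1. *For the nonrandom members of $\mathcal C(m)$, with $k\to\infty$, a detection boundary is $k^{1/2}$. For those of $\mathcal H(s,V)$, it is $\min(n^{1/(4s+1)},n^{1/2})$.*

REMARK 5.1. On the scale $(\mathcal E/n)^{1/2}$, the Lipschitz rate is $n^{-3/8}$ with feedback and $n^{-2/5}$ without it. The smoothness below which regularity stops helping moves from $1/4$ to $1/2$. At $s=1/2$, inclusion of the classes places the boundary between $n^{1/2-\varepsilon}$ and $n^{1/2}$ for every $\varepsilon>0$.

REMARK 5.2. Formally, the exponent $1/(4s)$ is the value at $p=1$ of the exponent of Lepski and Spokoiny (1999) for nonrandom signals in Besov classes $B^s_{p,q}$. In this sense feedback makes a uniformly smooth volatility as hard to detect as a spatially inhomogeneous one.

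**6. Conclusions and outlook.** Guarantees for a homogeneity test that are derived for nonrandom volatility do not carry over to predictable volatility. The loss is a factor of four in energy for one change, and it is polynomial for many changes and for smooth paths. The lower bounds apply to every test, in particular to the multiple-split test that selects the interval of homogeneity in the locally adaptive volatility estimate.

The tests of Section 5 use the value of $m$ or $s$. We have not determined the cost of adapting to these parameters, the exact order at $s=1/2$, or the boundary for $s>1$.

**7. Proofs.** The constants $c,C>0$ may depend on $B$, $s$, $V$ and on the order of a moment. Let $\eta_J$ be the mean of $\xi_t^2$ over $J$, and put $\mathcal K(y)=y-1-\log y$. Chernoff's bound gives, for nonrandom $J$,

$$\mathbf P\big(|J|\,\mathcal K(\eta_J)\ge x\big)\le2e^{-x/2}.\tag{7.1}$$

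In each lower bound, the volatility is a function of the past returns and of an independent auxiliary variable. Every fixed value of that variable gives a member of the class $\Theta$. If $Q$ is the resulting law of the returns and $\bar P$ is a mixture of homogeneous laws, then

$$\mathcal R_n(\Theta,r)\ge1-\|Q-\bar P\|_1-\mathbf P(\mathcal E<r).\tag{7.2}$$

7.1. *One change point.* Put $\nu_k=k(n-k)/n$ and

$$F_k(d)=n\log\Big(1+\frac kn(e^d-1)\Big)-kd .$$

Then

$$F_k(0)=F_k'(0)=0,\qquad \nu_ke^{-|d|}\le F_k''(d)\le\nu_ke^{|d|}.\tag{7.3}$$

With $d=\log(\sigma^2/\sigma'^2)$, $z=\log\eta_{[1,T]}$ and $z'=\log\eta_{(T,n]}$, we have

$$\mathcal E=F_T(d),\qquad\mathcal L_T=F_T(d+z-z').$$

Since $|d|\le2\log B$, it follows from (7.3) that $\mathcal E\asymp\nu_Td^2$ and that

$$z-z'=o(d)\quad\text{implies}\quad\mathcal L_T=(1+o(1))\,\mathcal E.\tag{7.4}$$

PROOF OF THEOREM 3.1(i) AND (iii). Let $U_k=\sqrt{k/2}\,(\eta_{[1,k]}-1)$. The theorem of Darling and Erdős (1956), valid for i.i.d. summands with a finite third moment, implies $\max_{k\le n}U_k^2=c_n+O_P(1)$. Consequently $k\mathcal K(\eta_{[1,k]})=U_k^2+o_P(1)$ uniformly over $L^4\le k\le n$. By (7.1), with probability at least $1-2/L$,

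$$k\,\mathcal K(\eta_{[1,k]})\le10\log L\qquad\text{for all }k\le L^4 .\tag{7.5}$$

Thus $\max_kk\mathcal K(\eta_{[1,k]})\le c_n+O_P(1)$.

Under homogeneity,

$$\mathcal L_k\le k\,\mathcal K(\eta_{[1,k]})+(n-k)\,\mathcal K(\eta_{(k,n]}).$$

By Kolmogorov's inequality, the second term is $O_P(1)$ uniformly over $k\le n/2$. The range $k>n/2$ is symmetric. Hence the level tends to $0$.

Now let $y=x_n/10$. Given $\mathcal F_T$, the innovations after $T$ are independent standard Gaussian, so (7.1) applies to them. With probability tending to one, uniformly over $\mathcal C_1$, we therefore have (7.5) and

$$T\,\mathcal K(e^z)\le c_n+y,\qquad(n-T)\,\mathcal K(e^{z'})\le y .$$

Assume these bounds and $\mathcal E\ge4c_n+x_n$.

If $\min(T,n-T)<L^4$, then $\nu_T\ge cL$, $(z-z')^2\le C(\log L)/\nu_T$ and $d^2\ge cL/\nu_T$. By (7.4), the test rejects.

Otherwise $z$ and $z'$ are $O(L^{-3/2})$, and the Cauchy–Schwarz inequality gives

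$$\tfrac12\nu_T(z-z')^2\le\tfrac12Tz^2+\tfrac12(n-T)z'^2\le c_n+2y+o(1).$$

Choose $d'$ between $0$ and $d$ with $F_T(d')=4c_n+x_n$. Then $d'=O(L^{-3/2})$ and $|z-z'|<|d'|$. Since $F_T$ is monotone on each half-line, (7.3) yields

$$\mathcal L_T\ge F_T(d'+z-z')\ge\big(\sqrt{4c_n+x_n}-\sqrt{c_n+2y}\big)^2-o(1)=c_n+3y-o(1).$$

So the test rejects, and (i) follows.

For (iii), work on the event $\mathcal E\ge2L$, where $\nu_Td^2\ge cL$. Chebyshev's inequality given $\mathcal F_T$ shows that $z'=o_P(d)$. If $T$ is nonrandom, then $z=O_P(T^{-1/2})=o_P(d)$. If $\sigma'$ is nonrandom, so is $d$, and $T\ge k_0:=cL/d^2$. The maximal inequality for the reverse martingale $\eta_{[1,k]}$ gives, for every $\epsilon>0$,

$$\mathbf P\Big(\sup_{k\ge k_0}|\eta_{[1,k]}-1|>\epsilon|d|\Big)\le\frac2{k_0\epsilon^2d^2}\to0 .$$

In both cases (7.4) completes the proof. □

For the lower bound, set $r^2=4c_n-x_n+1$ and $N=\lfloor r^2(\log n)/3\rfloor$. For $1\le j\le N$, let

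$$k_j=\lfloor n^{1/3}e^{j/r^2}\rfloor,\qquad d_j=r\sqrt{2/k_j}.$$

Write $p_f$ for the joint density of independent $\mathcal N(0,e^f)$ variables and $\bar\Phi$ for the standard normal tail. Define

$$Y_j^\pm(f)=\min\Big\{1,\frac{p_{f\pm d_j}}{p_f}(R_1,\dots,R_{k_j})\Big\},\qquad\Sigma^\pm=\sum_{j=1}^NY_j^\pm(f),\qquad\mu=2N\bar\Phi(r/2).$$

Note that $\mu\asymp r(\log n)e^{-r^2/8}\asymp e^{x_n/8}\to\infty$.

LEMMA 7.1. *Under the homogeneous law $p_f$, $\mathbf E|\Sigma^\pm/\mu-1|\to0$, and this expectation does not depend on $f$.*

PROOF. The logarithm of the ratio in $Y_j^\pm$ is a function of $U_{k_j}$ alone, and it equals

$$\pm rU_{k_j}-r^2/2+O\big(rd_j(r+|U_{k_j}|)\big).$$

By Esseen (1958), a centered sum of i.i.d. variables with a finite third moment can be coupled to a Gaussian variable of the same variance with an $L^1$ error that is bounded in the number of summands. Apply this to the increments of $\sum_t(\xi_t^2-1)$ between consecutive $k_j$. We obtain jointly Gaussian standard variables $G_j$ with $\mathbf E|U_{k_j}-G_j|\le CNn^{-1/6}$ and correlations

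$$\varrho_{ij}=\sqrt{k_i/k_j}\le e^{-(j-i)/(3r^2)},\qquad i\le j .$$

The map $x\mapsto\min(1,e^x)$ is 1-Lipschitz and $N$ is polylogarithmic in $n$. So, with an $L^1$ error $o(1)$, we may replace $\Sigma^\pm$ by $\sum_jg(\pm G_j)$, where $g(x)=\min(1,e^{rx-r^2/2})$. By symmetry take the plus sign. Then $q:=\mathbf Eg(G_j)=2\bar\Phi(r/2)=\mu/N$.

We bound the covariances in two ways. Gebelein's (1941) inequality states that the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of those variables. Since $0\le g\le1$, it gives $\operatorname{Cov}(g(G_i),g(G_j))\le\varrho_{ij}q$.

Next let $\beta^2=2+2\varrho_{ij}$, and let $\phi$ be the standard normal density. Since $\min(1,a)\min(1,b)\le\min(1,ab)$,

$$\mathbf Eg(G_i)g(G_j)\le\mathbf E\min\big(1,e^{r\beta G_1-r^2}\big)\le\bar\Phi(r/\beta)+\frac{\phi(r/\beta)}{r\beta-r/\beta}\le Cq\,e^{-r^2(1-\varrho_{ij})/16}.$$

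For $l=|i-j|\le r^2$, this is at most $Cqe^{-cl}$. For $l>r^2$, the geometric mean of the two bounds is at most $Cqe^{-cr^2}e^{-l/(6r^2)}$. Summation over $i$ and $j$ gives a variance of at most $CNq=C\mu=o(\mu^2)$. □

PROOF OF THEOREM 3.1(ii). Let $b=\frac12\log B$. Draw the initial log-variance $f$ uniformly from $[-b,b]$ and, independently, $u$ uniformly from $(0,1)$. Let $j$ be the first index with

$$Y_1^+(f)+\dots+Y_j^+(f)\ge u\mu,$$

and let $j=N$ if there is none. At $T=k_j$, change the log-variance to $f+d_j$. For fixed $f$ and $u$, this is a member of $\mathcal C_1$ when $n$ is large. Since $k_j\le n^{2/3}$, (7.3) gives $\mathcal E\ge r^2-1=4c_n-x_n$.

We compare the law $Q$ of the returns with the measure $Q'$ whose density is

$$\frac1{2b\mu}\sum_j\int_{-b}^bY_j^+(f)\,p_f(R_1,\dots,R_{k_j})\,p_{f+d_j}(R_{k_j+1},\dots,R_n)\,df .$$

Both dominate the measure obtained by replacing $Y_j^+$ with $\min\{Y_j^+,(\mu-\sum_{i<j}Y_i^+)_+\}$. That measure has mass $\mathbf E\min(1,\Sigma^+/\mu)$, while $Q'$ has mass $\mathbf E\Sigma^+/\mu$. Hence $\|Q-Q'\|_1\le\mathbf E|\Sigma^+/\mu-1|$.

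On the first $k_j$ observations,

$$Y_j^+(f)\,p_f=\min(p_f,p_{f+d_j})=Y_j^-(f+d_j)\,p_{f+d_j}.$$

After the substitution $f\mapsto f-d_j$, the density of $Q'$ therefore becomes

$$\frac1{2b\mu}\sum_j\int_{-b+d_j}^{b+d_j}Y_j^-(f)\,p_f(R_1,\dots,R_n)\,df .$$

Let $\bar P$ be the uniform mixture of the $p_f$ over $[-b,b]$. Then

$$\|Q'-\bar P\|_1\le\mathbf E|\Sigma^-/\mu-1|+(d_1/b)\,\mathbf E\Sigma^-/\mu .$$

Lemma 7.1 and (7.2) give the assertion. □

7.2. *Upper bounds for Section 5.*

PROOF OF THEOREM 4.1. The variance of $\log\eta_{J_1}$ is the trigamma function at $h/2$, which is at most $6/h$. Hence $|\chi|\ge1-3/K^2\ge1/2$.

Let $f_{(j)}$ be the value of $f$ on the first day of $J_j$. It is known before the block begins, and

$$|\log\tilde\theta_{J_j}-f_{(j)}-\log\eta_{J_j}|\le\Delta_{J_j}.$$

Therefore

$$\Big|Z-\chi\sum_je^{i\omega f_{(j)}}-M\Big|\le\omega\sum_j\Delta_{J_j},\qquad M=\sum_je^{i\omega f_{(j)}}\big(\eta_{J_j}^{i\omega}-\chi\big).$$

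The terms of $M$ are martingale differences, so $\mathbf E|M|^2\le N$ and $\mathbf P(|M|>\lambda\sqrt N)\le\lambda^{-2}$. This gives the level.

Suppose that $|M|\le\lambda\sqrt N$, that the test accepts, and that $\omega\Delta_I\le1$. The points $e^{i\omega f_{(j)}}$ lie on an arc of length at most $1$. So their sum has argument $\omega f^*$ for some $f^*$ between $\min f$ and $\max f$. As $1-\cos x\ge x^2/3$ on $[-1,1]$,

$$\frac{\omega^2}3\sum_j(f_{(j)}-f^*)^2\le N-\Big|\sum_je^{i\omega f_{(j)}}\Big|\le4\lambda\sqrt N+2\omega\sum_j\Delta_{J_j}.$$

Finally, allowing for an incomplete last block,

$$S\le2h\sum_j(f_{(j)}-f^*)^2+2h\sum_j\Delta_{J_j}^2+h\Delta_I^2 .$$

Since $\sqrt h\,\Delta_{J_j}\le\sqrt h\,\Delta_I\le K$, the result follows. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 5.1 AND 5.2. Remark 4.1 covers the cases in which the boundary is $\sqrt n$. In the other cases take

$$h=\lceil mk^{-1/3}\rceil\ \text{ for }\mathcal C(m),\ m\ge k^{1/3};\qquad h=\lceil n^{1-1/(2s)}\rceil\ \text{ for }\mathcal H(s,V),\ s>1/2 .$$

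Then $N\asymp k^{4/3}$ and $N\asymp n^{1/(2s)}$, respectively.

We add a test that secures the condition on $\Delta_I$. Form consecutive blocks of length $H=h\lceil12\log N\rceil$, and reject also if two of the corresponding values $\log\tilde\theta_J$ differ by more than $2/\sqrt h$. By (7.1), with probability at least $1-2/N$, all these blocks satisfy $|\log\eta_J|\le1/\sqrt h$. On this event the added test does not reject under homogeneity, and its acceptance implies

$$\min_Jf-\max_{J'}f\le4/\sqrt h\qquad\text{for any two such blocks }J,J'.$$

In $\mathcal C(m)$ we eventually have $m\ge2H$, so every regime contains a whole block. In $\mathcal H(s,V)$, the oscillation of $f$ over $2H$ days is $o(h^{-1/2})$. In both cases $\Delta_I\le5/\sqrt h$, and Theorem 4.1 applies.

For $\mathcal H(s,V)$ we have $\sqrt h\sum_j\Delta_{J_j}\le VN\sqrt h\,(h/n)^s\le C\sqrt N$. So, outside an event of probability $\lambda^{-2}+2/N$, acceptance implies $S\le C\lambda n^{1/(4s)}$.

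For $\mathcal C(m)$, let $f^{(1)},f^{(2)},\dots$ be the levels of the at most $k$ regimes. Then

$$\sum_j\Delta_{J_j}\le2\sum_l|f^{(l)}-\bar f|\le2\sqrt{kS/m}.$$

Acceptance thus implies $S\le C(\lambda\sqrt N+\sqrt{hkS/m})$, and hence $S\le C(\lambda\sqrt N+hk/m)\le C\lambda k^{2/3}$, outside an event of the same probability.

Letting $\lambda\to\infty$ slowly and using (2.1) finishes the proof. □

7.3. *Lower bounds for Section 5.* Let $r_n^*$ be the claimed boundary and let $r_n=o(r_n^*)$. Choose $\delta=\delta_n\to0$ with $\delta\ge1/\log n$ and $r_n=o(\delta r_n^*)$, and define $\rho$ by

$$n\rho^2=\delta r_n^* .$$

We construct processes $\sigma_t^2=1+a_t$ with $|a_t|\le2\rho$ such that $\mathcal E\ge cn\rho^2$ with probability tending to one. Their law will be asymptotically indistinguishable from the law $P$ of independent standard Gaussian returns. By (7.2), this suffices.

Let $l_a$ be the density of $\mathcal N(0,1+a)$ with respect to $\mathcal N(0,1)$. For $|a|,|a'|\le2\rho$, Gaussian integration gives

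$$\mathbf E\,l_a(\xi_1)l_{a'}(\xi_1)=(1-aa')^{-1/2}=1+\tfrac12aa'+O(\rho^4).\tag{7.6}$$

The next lemma bounds the error of following a martingale at a limited speed.

LEMMA 7.2. *Let $M_0,\dots,M_\ell$ be a martingale whose increments have $L^p$ norm at most $\tau$, where $p>2$. Let $w$ be increasing with $w(0)=0$. Then, for each $t\le\ell$,*

$$\mathbf E\max_{j\le t}\big(|M_t-M_j|-w(t-j)\big)_+^2\le C\tau^2\sum_dd\,\min\Big\{1,\Big(\frac{\tau\sqrt d}{w(d)}\Big)^{p-2}\Big\},$$

*where $d$ runs over the powers of two in $[1,\ell]$. If $w(d)=w_0d^s$ and $(s-\frac12)(p-2)>1$, the right-hand side is at most $C\tau^2(\tau/w_0)^{2/(2s-1)}$.*

PROOF. Let $X_d=\max_{0\le t-j<2d}|M_t-M_j|$. The Doob and Burkholder inequalities give $\|X_d\|_p\le C\tau\sqrt d$. The indices with $d\le t-j<2d$ contribute at most

$$(X_d-w(d))_+^2\le\min\{X_d^2,\ X_d^p/w(d)^{p-2}\}.$$

Summing over $d$ proves the first claim. For the second, split the sum at $d=(\tau/w_0)^{2/(2s-1)}$; both parts are geometric. □

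PROOF OF THE LOWER BOUND IN THEOREM 5.1. If $m<k^{1/3}$, we replace $m$ by $\lceil n^{1/4}\rceil$. This shrinks the class and preserves the order of the claimed boundary. So assume $m\ge k^{1/3}$ and $n\rho^2=\delta k^{2/3}$. In particular, $m\rho^2\le1$.

*The process.* Keep $a_t=0$ for the first $m$ days, then run as many cycles of length $3m$ as fit, and keep $a_t=0$ afterward. Each cycle uses only its own returns and its own auxiliary variable. Number its days $1,\dots,3m$ and write $a_t=\rho e_t$. We set $e_t=0$ for $t>2m$. For $t\le2m$, the auxiliary variable selects one of the following scenarios, in which $\varsigma_t=\pm1$ is a function of $R_1,\dots,R_t$ defined below.

- *Entry*, with probability $1/2$. Draw $A$ uniformly from $\{0,\dots,m-1\}$. Put $e_t=0$ for $t\le A$ and $e_t=-\varsigma_A$ for $t>A$.
- *Exit with sign $\epsilon$*, with probability $1/4$ for each $\epsilon=\pm1$. Draw $A$ uniformly from $\{m,\dots,2m-1\}$. Put $e_t=\epsilon$, except that $e_t=0$ for $t>A$ if $\varsigma_A=\epsilon$.

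Every regime lasts at least $m$ days. Every cycle contains $m$ days with $a_t=0$ and $m$ days at one of the levels $\pm\rho$. So all paths lie in $\mathcal C(m)$ and have $\mathcal E\ge cn\rho^2$.

Let $\langle\cdot\rangle$ denote the average over the auxiliary variable with the returns held fixed. Put

$$\Lambda_t=\prod_{i\le t}l_{a_i}(R_i),\qquad\tilde D_t=\langle e_t\Lambda_t\rangle,\qquad D_t=\langle e_{t+1}\Lambda_t\rangle,$$

with $\tilde D_0=0$. Define $\varsigma_t=1$ if $\tilde D_t\ge0$ and $\varsigma_t=-1$ otherwise. This is a valid recursion, because $e_1,\dots,e_t$ involve only $\varsigma_0,\dots,\varsigma_{t-1}$. Up to normalization, $D_t$ is the posterior mean of $e_{t+1}$, and both scenarios push it toward zero.

*The imbalance is small.* All expectations in the rest of this proof are under $P$. Let $\Lambda_t^\pm=\prod_{i\le t}l_{\pm\rho}(R_i)$. For $0\le t<2m$, the construction gives

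$$D_t=\tilde D_t-b_t\varsigma_t,\qquad b_t=\begin{cases}1/(2m),&t<m,\\ \Lambda_t^{\varsigma_t}/(4m),&t\ge m.\end{cases}$$

Moreover $\tilde D_t=D_{t-1}+M_t-M_{t-1}$, where $M$ is the martingale with increments $\langle e_t\Lambda_{t-1}(l_{a_t}(R_t)-1)\rangle$. For $|a|\le\rho$ we have $\|l_a(\xi_1)-1\|_8\le C\rho$ and $\mathbf E\,l_a(\xi_1)^8\le1+C\rho^2$. Hence $\|\Lambda_t\|_8\le C$ in every scenario, and the increments of $M$ have $L^8$ norm at most $C\rho$.

Let $\Omega$ be the event that $|\Lambda^\pm_t-1|\le1/2$ for both signs and all $t\le2m$. The Doob and Burkholder inequalities give $\mathbf P(\Omega^c)\le C(m\rho^2)^4$. By the Cauchy–Schwarz inequality,

$$\mathbf E\,D_t^2\mathbf 1_{\Omega^c}\le Cm^2\rho^4 .$$

On $\Omega$ we have $1/(8m)\le b_t\le1/(2m)$. Let $j\le t$ be the last index with $\varsigma_j=-1$, or $j=0$ if there is none. Then $D_j\le b_j$, and

$$D_t=D_j+M_t-M_j-\sum_{j<i\le t}b_i .$$

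Together with the symmetric bound from below, this gives

$$|D_t|\le\frac1{2m}+\max_{j\le t}\Big(|M_t-M_j|-\frac{t-j}{8m}\Big)\qquad\text{on }\Omega .$$

Lemma 7.2 with $s=1$ and $p=8$ now yields

$$\mathbf ED_t^2\le C(m^{-2}+m^2\rho^4).$$

*The distance to homogeneity.* By (7.6), applied to two independent copies of the auxiliary variable,

$$\mathbf E\langle\Lambda_{t+1}\rangle^2-\mathbf E\langle\Lambda_t\rangle^2\le\tfrac12\rho^2\,\mathbf ED_t^2+C\rho^4 .$$

The ratio $dQ/dP$ is a product of at most $n/(3m)$ independent copies of $\langle\Lambda_{2m}\rangle$. Therefore

$$\log\mathbf E\Big(\frac{dQ}{dP}\Big)^2\le C\Big(\frac{n\rho^2}{m^2}+nm^2\rho^6+n\rho^4\Big)\le C(\delta+\delta^3+\delta^2)\to0,$$

where we used $m\ge k^{1/3}$. Thus $\|Q-P\|_1\to0$. □

PROOF OF THE LOWER BOUND IN THEOREM 5.2. Put

$$w(d)=\frac V4\Big(\frac dn\Big)^s,\qquad\ell=\Big\lfloor\frac1{\rho^2\log n}\Big\rfloor,\qquad g_t=\frac{2\rho}\ell\operatorname{dist}(t,\ell\mathbb Z).$$

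Since $s\ne1/2$, the quantity $(r_n^*)^{1+2s}/n$ is a negative power of $n$. It follows that $\rho(n/\ell)^s\to0$. So, for large $n$,

$$2\rho\min(1,d/\ell)\le w(d)/2\qquad\text{for all }d .\tag{7.7}$$

*The process.* Attach independent symmetric signs to the blocks $(i\ell,(i+1)\ell]$, and let $\epsilon_t$ be the sign of the block containing $t$. We take

$$a_t=\epsilon_tg_t+u_t .$$

The first term is Ingster's prior. The second is a function of the past returns alone, chosen to cancel what those returns reveal about the first. Recursively, let

$$\pi_t=\mathbf E(\epsilon_t\mid\mathcal F_{t-1}),\qquad y_t=-g_t\pi_t,$$

and let $u_t$ be the point nearest to $y_t$ in

$$\bigcap_{j<t}\big[u_j-w(t-j),\ u_j+w(t-j)\big].$$

Expectations in this proof are under the mixture, and $\pi_t$ is given by Bayes' formula. For $t\ge2$ the intersection contains $u_{t-1}$, so $|u_t|\le\rho$. Both $u$ and, by (7.7), $\epsilon g$ have modulus of continuity $w$. Hence $f=\log(1+a)$ has modulus $4w$, and every path lies in $\mathcal H(s,V)$.

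*The tracking error.* Suppose that $u_t<y_t$. Then $u_t=u_j+w(t-j)$ for some $j<t$; take the smallest such $j$. If $u_j<y_j$, then $u_j=u_i+w(j-i)$ for some $i<j$. Subadditivity of $w$ would force $u_t=u_i+w(t-i)$, contrary to the choice of $j$. Hence $u_j\ge y_j$, and $y_t-u_t\le y_t-y_j-w(t-j)$. By symmetry,

$$|u_t-y_t|\le\max_{j\le t}\big(|y_t-y_j|-w(t-j)\big).$$

If $j$ and $t$ lie in different blocks, (7.7) gives $|y_t-y_j|\le g_t+g_j\le w(t-j)/2$. If they lie in the same block, it gives $|y_t-y_j|\le\rho|\pi_t-\pi_j|+w(t-j)/2$.

Within a block, $\pi_t$ is a martingale started at $0$. It is the hyperbolic tangent of half the log-likelihood ratio of the two signs, so

$$|\pi_{t+1}-\pi_t|\le C\rho(1+R_t^2).$$

We apply Lemma 7.2 to $\rho\pi$ and $w/2$, with $\tau=C\rho^2$ and $p$ large. If $s>1/2$, then $\rho^2=\delta n^{1/(4s)-1}$ and

$$\sum_t\mathbf E(u_t-y_t)^2\le Cn\rho^4(\rho^2n^s)^{2/(2s-1)}\le C\delta^2 .$$

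If $s<1/2$, then $\rho^2=\delta n^{-1/2}$ and $\ell\le\sqrt n$. For $d\le\ell$,

$$\tau\sqrt d/w(d)\le C(d/n)^{1/2-s}\le Cn^{-(1-2s)/4},$$

so the same sum tends to $0$ once $p$ is large enough.

*The distance to homogeneity.* We have $\mathbf E(a_t\mid\mathcal F_{t-1})=u_t-y_t$. Apply the chain rule for the Kullback–Leibler divergence, bound each conditional divergence by the $\chi^2$ divergence, and use (7.6). This gives

$$\mathrm{KL}(Q,P)\le\tfrac12\sum_t\mathbf E\big[\mathbf E(a_t\mid\mathcal F_{t-1})^2\big]+Cn\rho^4.\tag{7.8}$$

Both terms tend to $0$, and Pinsker's inequality gives $\|Q-P\|_1\to0$.

*The energy.* For every choice of signs, the squared distance of $\epsilon g$ from the constants is at least $cn\rho^2$. Also $\mathbf E\pi_t^2\le C\ell\rho^2\le C/\log n$, so

$$\sum_t\mathbf Eu_t^2\le2\rho^2\sum_t\mathbf E\pi_t^2+o(1)=o(n\rho^2).$$

By Markov's inequality and (2.1), $\mathcal E\ge cn\rho^2$ with probability tending to one. □

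PROOF OF PROPOSITION 5.1. Partition $I$ into $N$ blocks of nearly equal length. Let $\Pi$ be the projection onto the blockwise constant vectors with mean zero. The vector $X=(\log R_t^2)$ equals $f$ plus i.i.d. noise with a known law and all moments finite. So $\|\Pi X\|^2$ has mean $\|\Pi f\|^2$ plus a known constant, and variance at most $C(N+\|\Pi f\|^2)$. Thus $\|\Pi f\|^2\gg\sqrt N$ is detectable. Moreover,

$$\|\Pi f\|^2\ge S-\sum_J|J|\Delta_J^2 .$$

For $\mathcal C(m)$, take $N\asymp k$ blocks that are either singletons or of length at most $m/8$. The last sum is then at most $S/2$. For $\mathcal H(s,V)$ with $s\ge1/4$, take $N\asymp n^{2/(4s+1)}$; the sum is then $O(\sqrt N)$. Remark 4.1 covers $s<1/4$.

For the lower bounds, use $a_t=\epsilon_tg_t$ with no feedback. Since $\mathbf E\pi_t^2\le C\ell\rho^2$, (7.8) gives $\mathrm{KL}(Q,P)\le Cn\ell\rho^4$. For $\mathcal C(m)$, take $g\equiv\rho$ and $\ell=m$, merging an incomplete last block with its predecessor. For $\mathcal H(s,V)$, take the tent function above with $\ell=2\lceil n^{1-2/(4s+1)}\rceil$. In both cases the paths belong to the class, $\mathrm{KL}(Q,P)\le C\delta^2$, and $\mathcal E\ge cn\rho^2$ with probability tending to one. □

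## REFERENCES

BIBINGER, M., JIRAK, M. and VETTER, M. (2017). Nonparametric change-point analysis of volatility. *Ann. Statist.* **45** 1542–1578.

BRUTSCHE, J. and RIEPL, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

BULL, A. D. (2017). Semimartingale detection and goodness-of-fit tests. *Ann. Statist.* **45** 1254–1283.

DARLING, D. A. and ERDŐS, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** 143–155.

ESSEEN, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm* **121**.

GAO, C., HAN, F. and ZHANG, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* **48** 629–654.

GEBELEIN, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21** 364–379.

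INGSTER, YU. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2**.

JIN, J. and CAI, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Amer. Statist. Assoc.* **102** 495–506.

LEPSKI, O. and SPOKOINY, V. (1999). Minimax nonparametric hypothesis testing: The case of an inhomogeneous alternative. *Bernoulli* **5** 333–358.

MERCURIO, D. and SPOKOINY, V. (2004). Statistical inference for time-inhomogeneous volatility models. *Ann. Statist.* **32** 577–602.

MILBRADT, C. (2022). Parametric change point detection with random occurrence of the change point. arXiv:2207.02538.

MOUSTAKIDES, G. V. (2008). Sequential change detection revisited. *Ann. Statist.* **36** 787–807.

PROKAJ, V., RÁSONYI, M. and SCHACHERMAYER, W. (2011). Hiding a constant drift. *Ann. Inst. Henri Poincaré Probab. Stat.* **47** 498–514.

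RÁSONYI, M., SCHACHERMAYER, W. and WARNUNG, R. (2009). Hiding a drift. *Ann. Probab.* **37** 2459–2479.

RITOV, Y. (1990). Decision theoretic optimality of the CUSUM procedure. *Ann. Statist.* **18** 1464–1469.

VERZELEN, N., FROMONT, M., LERASLE, M. and REYNAUD-BOURET, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51** 1586–1610.
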